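# Limits of the Grid Strength Provided by Locally Controlled Grid-Forming Devices: A Sharp Quadratic Threshold on Generic Inductive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The support that heterogeneous grid-forming (GFM) devices give to grid-following (GFL) converters was recently quantified through the Davis–Wielandt (DW) shell of an equivalent network. The grid strength certified in this way never exceeds the level that ideal voltage sources would provide. This paper determines when local GFM control can raise the strength without limit. We use the same lossless small-signal model, with $n$ GFL converters, $m$ GFM devices, and a generic Kron-reduced network. If $m<n(n+1)/2$, the strength is bounded over all $2\times2$ GFM admittances whose imaginary-axis indices lie below any fixed level. If $m<n(n+1)/8$, it is bounded with no restriction on the admittances. Conversely, if $m\ge n(n+1)/2$, stable local admittances of uniformly bounded gain, but unrestricted order, make the strength arbitrarily large. This holds on any compact frequency set that excludes zero and the fundamental frequency, and the equivalent network remains stable. The main tool is an exact extension of Ledermann's bound from scalar diagonals to arbitrary $2\times2$ diagonal blocks.

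## I. Introduction

GFL converters may oscillate in weak grids, and GFM devices are increasingly installed to strengthen such grids. Planners therefore need to know how much strength a given set of GFM devices provides, and how much more could be obtained by redesigning their controllers.

The first question has been studied through the generalized short-circuit ratio [1], which has guided the placement and sizing of GFM converters [2], [3]. Gain, phase, and DW shell certificates retain the converter dynamics [4]–[6]. Building on them, Luo *et al.* [7] absorbed the GFM dynamics into an equivalent network. They bounded its DW shell using two local quantities, the passivity index and the imaginary-axis index, recommended maximizing the former, and left controller synthesis open. Under the hypothesis of their bound, however, no design can outperform ideal voltage sources at the GFM terminals.

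Ideal voltage sources are not the limit of what control can do. Virtual impedance [8] and virtual two-port control [9] reshape the terminal admittance, and a negative virtual inductance can cancel part of a line. The difficulty is that each device measures only its own terminal, while the network couples all terminals. Performance limits caused by nonminimum-phase zeros are known [10]. To our knowledge, the limit that locality places on the equivalent grid strength has not been determined.

This paper shows that, on generic lossless networks and with bounded imaginary-axis indices, unlimited strength is achievable if and only if
$$m\ge N:=n(n+1)/2 .$$
The number $N$ is familiar from factor analysis. By Ledermann's bound, changing the diagonal of a generic symmetric $m\times m$ matrix cannot produce nullity $n$ unless $m\ge N$ [11], [12]; see [13] for related completion problems. A similar quadratic count governs zero-forcing relays [14]. These scalar results do not cover converters, whose admittances have four free entries that couple the two axes. We prove that this fourfold freedom does not save a single device. We also give a matching construction with stable, real-rational admittances.

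Section II presents the model and the voltage-source ceiling. Section III proves the nullity bound. Section IV derives the limits below the threshold and the construction that attains it. Section V gives an example, and Section VI concludes.

## II. System Modeling and the Voltage-Source Ceiling

### A. Equivalent Network and GFM Indices

We use the model of [7]. The network is inductive and contains an infinite bus. Its Kron-reduced, capacity-scaled Laplacian is the real symmetric matrix
$$Q=\begin{bmatrix}Q_A&Q_B\\Q_C&Q_D\end{bmatrix}\succ0,$$
where $Q_A$ belongs to the $n$ GFL nodes and $Q_D$ to the $m$ GFM nodes.

Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and let $\omega_0$ be the fundamental frequency. All device admittances are rescaled by the factor $sI_2+\omega_0J$, and stability refers to this rescaled model. The $i$-th GFM device has admittance $Y_i\in\mathcal{RH}_\infty^{2\times2}$, that is, $Y_i$ is real, rational, proper, and stable. Local control means that $Y=\operatorname{diag}\{Y_1,\dots,Y_m\}$ is block-diagonal.

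The GFM subsystem and the equivalent network are
$$C=Q_D\otimes I_2+Y,\qquad Y_{\rm GridC}=Q_A\otimes I_2-(Q_B\otimes I_2)\,C^{-1}(Q_C\otimes I_2).\tag{1}$$
Whenever $Y_{\rm GridC}$ is evaluated, $C$ is assumed invertible. The block-diagonal GFL admittance $Y_{\rm GFL}$ closes the loop, with characteristic equation $\det(Y_{\rm GridC}+Y_{\rm GFL})=0$.

Write $\mathcal H(Z)=(Z+Z^*)/2$ and $\mathcal K(Z)=(Z-Z^*)/(2j)$. At each frequency, define
$$\alpha=\lambda_{\min}(\mathcal H(Y_{\rm GridC})),\qquad \beta=\|\mathcal K(Y_{\rm GridC})\|.$$
The **grid strength** $\alpha$ is the smallest real coordinate of the DW shell of $Y_{\rm GridC}$, and $\beta$ bounds its imaginary coordinate. The **passivity index** and the **imaginary-axis index** of a GFM device are $\nu_i=\lambda_{\min}(\mathcal H(Y_i))$ and $\mu_i=\|\mathcal K(Y_i)\|$. With $\Gamma=\operatorname{diag}(\nu_i)$, Theorem IV.2 of [7] gives
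$$Q_D+\Gamma\succ0\ \Longrightarrow\ \alpha\ge\alpha_{\rm LB}:=\lambda_{\min}\!\left(Q_A-Q_B(Q_D+\Gamma)^{-1}Q_C\right).\tag{2}$$

### B. The Voltage-Source Ceiling

Ideal voltage sources correspond to $\nu_i\to\infty$ and give the strength $\alpha_{\rm VS}:=\lambda_{\min}(Q_A)$.

**Lemma II.1** (Voltage-Source Ceiling). *If $Q_D+\Gamma\succeq0$, then $\alpha\le\alpha_{\rm VS}$. If $\alpha>\alpha_{\rm VS}$, then*
$$\min_i\nu_i<-\lambda_{\min}(Q_D),\qquad \sigma_{\min}(C)\le\frac{\|Q_B\|^2}{\alpha-\alpha_{\rm VS}}.\tag{3}$$

*Proof.* We have $\mathcal H(C)\succeq(Q_D+\Gamma)\otimes I_2$ and $\mathcal H(C^{-1})=C^{-*}\mathcal H(C)C^{-1}$. Hence $Q_D+\Gamma\succeq0$ implies $\mathcal H(Y_{\rm GridC})\preceq Q_A\otimes I_2$. This proves the first claim and the first inequality in (3). The second inequality follows from $\alpha\le\alpha_{\rm VS}+\|Q_B\|^2\|C^{-1}\|$. ∎

The ceiling applies to the true strength, so no sharpening of (2) under its hypothesis can pass it. Passing it requires a negative passivity index. We therefore place no restriction on $\nu_i$ below.

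## III. Nullity of a Generic Network With Local Devices

Section IV will show that unlimited strength forces a $2n$-dimensional kernel in the GFM subsystem. This section determines how many devices such a kernel requires.

### A. Generic Matrices and Scalar Devices

A symmetric matrix is **generic** if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every real symmetric matrix is generic. The matrices $Q$ of networks with a line between every pair of buses fill an open set, so almost all such networks are generic. Genericity is preserved by inversion, by taking principal submatrices, and by adding a diagonal matrix with algebraic entries.

In this section, $A\in\mathbb C^{m\times m}$ is generic and symmetric. A derivation is an additive map $\partial:\mathbb C\to\mathbb C$ that obeys the product rule, and it acts on matrices entrywise. The values of a derivation on a transcendence basis can be prescribed freely [15, Ch. VIII]. Thus every complex symmetric $E$ equals $\partial A$ for some $\partial$. Moreover, for any matrix $B$, differentiating $Bv=0$ shows that
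$$Bv=0,\quad w^\top B=0\quad\Longrightarrow\quad w^\top(\partial B)v=0.\tag{4}$$

Fix $S\subset\{1,\dots,m\}$ and scalars $a_i$, $i\in S$. Put $p=m-|S|$ and
$$\begin{aligned}\mathcal W(a)&=\{w\in\mathbb C^m:(Aw)_i+a_iw_i=0\ \text{for } i\in S\},\\ \mathcal X(a)&=\{x\in\mathcal W(a):x_i=(Ax)_i=0\ \text{for } i\notin S\}.\end{aligned}$$
The case $p=0$ of the next lemma is Ledermann's bound.

**Lemma III.1** (Scalar Devices). *If $\rho=\dim\mathcal X(a)$, then $\dim\mathcal W(a)=\rho+p$ and*
$$(\rho+1)(p+\rho/2)\le m.\tag{5}$$

*Proof.* The spaces $\mathcal X(a)$ and $\mathcal W(a)$ are the right and left kernels of the $m\times|S|$ matrix formed by the columns $S$ of $A+\operatorname{diag}(a)$. This gives the first claim.

As $E$ ranges over the symmetric matrices, $w^\top Ex$ ranges over all bilinear forms on $\mathcal W\times\mathcal X$ that are symmetric on $\mathcal X\times\mathcal X$. These have dimension $\rho(\rho+1)/2+\rho p$. By (4), each equals $-\sum_{i\in S}(\partial a_i)w_ix_i$ for some $\partial$. Their dimension is therefore at most $m-p$, which is (5). ∎

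### B. Arbitrary $2\times2$ Devices

**Theorem III.2** (Nullity Bound for $2\times2$ Blocks). *Let $A$ be generic, and let $D=\operatorname{diag}\{D_1,\dots,D_m\}$ with arbitrary $D_i\in\mathbb C^{2\times2}$. If $M=A\otimes I_2+D$ has nullity at least $2n$, then $m\ge N$.*

The proof estimates the dimension of one matrix space in two ways. This space is a block analogue of the one in the strong Arnold property [16].

*Proof.* Suppose that $m\le N-1$. For $v\in\mathbb C^{2m}$, let $v_i\in\mathbb C^2$ be its block at node $i$. Let $v^{(1)},v^{(2)}\in\mathbb C^m$ collect the first and second coordinates of the blocks. Conjugating all $D_i$ by one matrix changes neither $A\otimes I_2$ nor the nullity.

**Step 1: Null vectors along one axis.** For a line $u\subset\mathbb C^2$, let $P_u$ be the set of nodes at which $u$ is not an eigenline of $D_i$, and let $p_u=|P_u|$. Consider the right null vectors of $M$ with all blocks in $u$, and the left null vectors with all blocks in $u^\perp=\{w:w^\top u=0\}$. Let $\rho_u$ be the larger of the dimensions of these two spaces.

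Choose a basis with $u=\operatorname{span}(e_1)$. For $i$ in the complement $S$ of $P_u$, the matrix $D_i$ is upper triangular, with diagonal $(a_i,d_i)$. The two spaces are then $\mathcal X(a)\otimes e_1$ and $\mathcal X(d)\otimes e_2$. Hence (5) holds for $(\rho_u,p_u)$, and in particular $\rho_u<n$.

Every right null vector has $v^{(2)}\in\mathcal W(d)$, and those with $v^{(2)}=0$ form $\mathcal X(a)\otimes e_1$. Thus $2n\le2\rho_u+p_u$. If $v$ also vanishes on $P_u$, then $v^{(2)}\in\mathcal X(d)$. Arguing likewise on the left, we obtain:

(∗) *The right null vectors that vanish on $P_u$ have dimension at most $2\rho_u$. The same holds for left null vectors.*

Substituting $p_u\ge2(n-\rho_u)$ into (5) gives
$$0<2N-(\rho_u+1)(4n-3\rho_u)=(n-\rho_u)(n-3\rho_u-3).$$
Consequently, for every $u$,
$$\rho_u\le\frac{n-4}{3},\qquad 0<p_u\le\frac{m}{\rho_u+1}.\tag{6}$$

**Step 2: Trace identities.** Take $2n$-dimensional subspaces $K$ and $L$ of the right and left kernels of $M$. Let $K\otimes L$ be the span of the matrices $vw^\top$ with $v\in K$, $w\in L$. For each node, choose a subspace $\mathcal P_i\subset\mathbb C^{2\times2}$ that contains $\partial D_i$ for all $\partial$. Writing $T_{iq}$ for the $2\times2$ blocks of $T$, define
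$$\mathcal T=\{T\in K\otimes L:\operatorname{tr}(BT_{ii})=0\ \text{for all } i \text{ and all } B\in\mathcal P_i\}.$$
Every $T\in\mathcal T$ satisfies, for all $i,q$,
$$\operatorname{tr}(T_{iq}+T_{qi})=0,\qquad \operatorname{tr}\big(D_i(T_{iq}+T_{qi})\big)=0.\tag{7}$$
Indeed, (4) gives $\operatorname{tr}((\partial M)T)=0$, so $\operatorname{tr}((E\otimes I_2)T)=0$ for all symmetric $E$. This is the first identity. The second follows from the first by taking the trace of
$$0=(MT)_{iq}+(TM)_{qi}=\sum_h A_{ih}(T_{hq}+T_{qh})+D_iT_{iq}+T_{qi}D_i .$$

**Step 3: Eliminating one node.** Let $D_i$ be nonscalar, and suppose that $\rho_u\le r$ for each of its eigenlines $u$. Given $K'\subset K$ and $L'\subset L$, *eliminating* node $i$ means passing to the subspaces $K''$ and $L''$ of vectors that vanish at $i$. Let $k,\ell$ be their dimensions, and let $\kappa,\lambda\in\{0,1,2\}$ be their codimensions in $K',L'$.

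Let $\delta$ be the resulting drop in $\dim(\mathcal T\cap(K'\otimes L'))$. Let $\epsilon$ be the dimension of the space of blocks $T_{ii}$ that occur in this intersection. We claim that
$$\delta\le\min\{\kappa\ell+\lambda r,\ \lambda k+\kappa r\}+\epsilon.\tag{8}$$

A matrix survives the elimination exactly when its $i$-th block row and block column vanish. Imposing $T_{ii}=0$ costs $\epsilon$ dimensions. The block row then lies in a space of dimension $\kappa\ell$. Once it vanishes, (7) gives $\operatorname{tr}T_{qi}=\operatorname{tr}(D_iT_{qi})=0$ for all $q$. This leaves at most $\lambda r$ dimensions for the block column:

- If $\lambda=0$, the block column is zero.
- If $\lambda=1$, it equals $v\xi^\top$ with $v\in K'$ and a fixed $\xi\ne0$, and $\xi^\top v_q=\xi^\top D_iv_q=0$. If $v\neq0$, then $\xi^\perp$ is an eigenline of $D_i$ that contains all blocks of $v$.
- If $\lambda=2$, use a Jordan basis for $D_i$. When $D_i$ is diagonal, each $T_{qi}$ has zero diagonal, so each of the two columns is a null vector along an eigenline. Otherwise each $T_{qi}$ is upper triangular and traceless. The first column then lies along the eigenline, and so does the second whenever the first is zero.

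This proves the first bound in (8). Transposition gives the second.

**Step 4: The case where some $\rho_u>0$.** Let $u_1$ maximize $\rho_u$, and let $u_2$ maximize it among the remaining lines. Abbreviate $\rho_{u_1},P_{u_1},p_{u_1}$ to $\rho_1,P_1,p_1$, and similarly for $u_2$. Conjugate so that $u_1,u_2$ are spanned by $e_1,e_2$. Choose $\mathcal P_i$ as follows.

| Node $i$ | $\mathcal P_i$ |
|---|---|
| in neither $P_1$ nor $P_2$ | diagonal matrices |
| in $P_2$ only | upper triangular matrices |
| in $P_1$ only, distinct diagonal entries in $D_i$ | lower triangular matrices |
| in $P_1$ only, equal diagonal entries in $D_i$ | matrices with equal diagonal entries |
| in both | all matrices |

Counting constraints gives $\dim\mathcal T\ge4n^2-(2m+p_1+p_2)$.

Starting from $K$ and $L$, eliminate the nodes of $P_1$ one by one. Step 3 applies with $r=\rho_2$. We claim that each elimination satisfies
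$$2\delta\le(k+\kappa)(\ell+\lambda)-k\ell+\rho_2(\kappa+\lambda).\tag{9}$$
This follows from (8) whenever $2\epsilon\le\kappa\lambda$. Since $\epsilon\le\min\{1,\kappa\lambda\}$, the only remaining case is $\epsilon=\kappa=\lambda=1$.

In that case some $T_{ii}$ has rank one. The fourth row of the table forces $T_{ii}\in\operatorname{span}\operatorname{diag}(1,-1)$, so the third row applies, and $T_{ii}\in\operatorname{span}(e_2e_1^\top)$. The block row and block column therefore have the forms $e_2w^\top$ and $ve_1^\top$. If $(a,d)$ is the diagonal of $D_i$, then (7) reads
$$v^{(1)}+w^{(2)}=0,\qquad av^{(1)}+dw^{(2)}=0.$$
As $a\ne d$, we get $v^{(1)}=w^{(2)}=0$. The block row thus has at most $\rho_2$ dimensions, and $v\in K''$ when it vanishes. Hence $\delta\le\rho_2+k$. Symmetrically $\delta\le\rho_2+\ell$, and (9) follows.

Let $k_e,\ell_e$ be the final dimensions, which are at most $2\rho_1$ by (∗). Summing (9) yields
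$$\dim\mathcal T\le k_e\ell_e+\tfrac12(4n^2-k_e\ell_e)+2n\rho_2\le2n^2+2\rho_1^2+2n\rho_2.$$
Comparing the two estimates and using (6), we obtain
$$2n^2-2\rho_1^2-2n\rho_2-(N-1)\Big(2+\frac1{\rho_1+1}+\frac1{\rho_2+1}\Big)\le0.\tag{10}$$

Put $R=(n-4)/3$. By (6), $n\ge7$, and $(\rho_1,\rho_2)$ lies in the convex hull of $(1,0)$, $(1,1)$, $(R,0)$, and $(R,R)$. At these four points, the left side of (10) equals
$$\frac{(n-1)(n-6)}4,\quad\frac{n^2-7n+2}2,\quad\frac{5n^2-22n-64}{18},\quad\frac{n^2+4n-68}9 .$$
All four values are positive for $n\ge7$. The left side is concave in $(\rho_1,\rho_2)$, so (10) is impossible.

**Step 5: The case where all $\rho_u=0$.** Let $m_0$ be the number of scalar $D_i$. Take $\mathcal P_i=\mathbb CI_2$ at these nodes and $\mathcal P_i=\mathbb C^{2\times2}$ elsewhere. This imposes $4m-3m_0$ constraints.

For any $B\in\mathbb C^{2\times2}$ and $T\in K\otimes L$,
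$$\sum_i\operatorname{tr}([B,D_i]T_{ii})=\operatorname{tr}([I_m\otimes B,M]T)=0 .$$
By (6), the $D_i$ have no common eigenline, so only scalar $B$ commute with all of them. Three of the constraints are therefore redundant, and
$$\dim\mathcal T\ge4n^2-4m+3m_0+3.\tag{11}$$

At nonscalar nodes, (8) becomes $\delta\le\min\{\kappa\ell,\lambda k\}$. First eliminate nonscalar nodes with $\kappa=\lambda=2$ for as long as one exists. Let $K',L'$ be the remaining spaces, both of dimension $2h$. The total drop so far is at most $\sum_{q=h+1}^n4(q-1)$.

Then eliminate the other nonscalar nodes. Each drop is at most the decrease of
$$\phi(k,\ell)=\tfrac12\big(k\ell-\min\{k,\ell\}\big).$$
For $\kappa\lambda=0$ this holds because $\delta=0$ and $\phi$ is nondecreasing. Otherwise it follows from $\kappa\lambda\ge\max\{\kappa,\lambda\}$. The final spaces are zero by (∗). Therefore
$$\dim\mathcal T\le\sum_{q=h+1}^n4(q-1)+\phi(2h,2h)=2n(n-1)+h.$$
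Together with (11), this gives
$$h\ge4(N-m)+3m_0+3\ge7+3m_0.\tag{12}$$

At every nonscalar node, the blocks of $K'$ or those of $L'$ lie on a line. After transposing $M$ if necessary, this holds for $K'$ at $p\ge(m-m_0)/2$ nonscalar nodes. At each of these, span the line by a vector $\xi_i$ with one coordinate equal to $1$. Let $U$ be block-diagonal, with blocks $\xi_i$ at these nodes and $I_2$ elsewhere.

The matrix $MU$ has size $2m\times(2m-p)$, and $K'\subset U\ker(MU)$. Its left kernel $W$ thus has dimension at least $2h+p$. In
$$\partial(MU)=(\partial A\otimes I_2)U+(A\otimes I_2)\partial U+\partial(DU),$$
the sum of the last two terms lies in a fixed space of dimension at most
$$3p+4(m-m_0-p)+m_0\le7p+m_0 .$$
By (4), the forms $w^\top(E\otimes I_2)v$ on $W\times K'$, with $E$ symmetric, span at most $7p+m_0$ dimensions.

We now bound this span from below. Since all $\rho_u=0$, the pencil $v\mapsto v^{(2)}-zv^{(1)}$ is injective on $K'$ for every $z\in\mathbb C\cup\{\infty\}$. Its Kronecker form [17, Ch. XII] consequently has only blocks of size $(\eta+1)\times\eta$. Equivalently, $K'$ has a basis whose pairs $(v^{(1)},v^{(2)})$ form chains
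$$(x_0,x_1),\ (x_1,x_2),\ \dots,\ (x_{\eta-1},x_\eta),$$
where the vectors $x$ of all chains are jointly independent. Taking alternate members of each chain gives $y_1,\dots,y_h\in K'$ whose $2h$ coordinate vectors are independent.

The matrices
$$Z=\sum_{b=1}^h\big(y_b^{(1)}w_b^{(1)\top}+y_b^{(2)}w_b^{(2)\top}\big),\qquad w_1,\dots,w_h\in W,$$
then form a space of dimension at least $h(2h+p)$, and $\operatorname{tr}(EZ)=\sum_bw_b^\top(E\otimes I_2)y_b$. Such a $Z$ annihilates all symmetric $E$ only if it is skew-symmetric. All columns lie in a fixed $2h$-dimensional space, so the skew-symmetric $Z$ span at most $h(2h-1)$ dimensions.

Hence the forms span at least $h(p+1)$ dimensions. By (12), $h(p+1)>7p+m_0$, a contradiction. ∎

## IV. Threshold for Unlimited Grid Strength

### A. Limits Below the Threshold

**Theorem IV.1** (Too Few GFM Devices). *Let $Q$ be generic.*

1) *If $m<N$, then for every $\bar\mu\ge0$ there is a finite $\bar\alpha(Q,\bar\mu)$ with the following property. For any GFM admittances, $\alpha\le\bar\alpha$ at every frequency where all $\mu_i\le\bar\mu$.*

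2) *If $4m<N$, there is a finite $\bar g(Q)$ such that $\alpha\le\bar g$ for all GFM admittances. Moreover, for any GFM admittances and any $\omega\in(0,\infty)$, some block-diagonal $Y_{\rm GFL}\in\mathcal{RH}_\infty$ with $\|Y_{\rm GFL}\|_\infty\le\bar g$ makes $j\omega$ a root of the characteristic equation. At most two of its blocks are nonzero.*

*Proof.* 1) Fix an integer $\tau\ge\bar\mu+1$, and set
$$D_i=(Y_i+j\tau I_2)^{-1},\qquad A=(Q_D-j\tau I_m)^{-1}.$$
Since $\mathcal K(Y_i+j\tau I_2)\succeq I_2$, we have $\|D_i\|\le1$. The matrix $A$ is generic and $\|A\|\le1$. Also,
$$M:=A\otimes I_2+D=DC(A\otimes I_2).$$

Suppose that $\alpha>\|Q_A\|$. For $x\in\mathbb C^{2n}$, put $v=(A^{-1}\otimes I_2)C^{-1}(Q_C\otimes I_2)x$. From (1) and $\|Y_{\rm GridC}x\|\ge\alpha\|x\|$, we obtain
$$\|Q_B\|\|v\|\ge(\alpha-\|Q_A\|)\|x\|,\qquad\|Mv\|\le\|Q_B\|\|x\|.$$
So $M$ has norm at most $\|Q_B\|^2/(\alpha-\|Q_A\|)$ on a $2n$-dimensional subspace. If $\alpha\to\infty$ along a sequence of designs and frequencies, a subsequence of the bounded matrices $D$ converges. The limiting $M$ has nullity at least $2n$, contrary to Theorem III.2.

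2) If $Y_{\rm GridC}(j\omega)$ is singular, then $\alpha\le0$ and $Y_{\rm GFL}=0$ suffices. Otherwise, partition the generic matrix $X=Q^{-1}$ like $Q$. The matrix inversion lemma gives
$$Y_{\rm GridC}^{-1}=X_A\otimes I_2-(X_B\otimes I_2)\,Y\big(I+(X_D\otimes I_2)Y\big)^{-1}(X_C\otimes I_2).$$
Let $Z\in\mathbb C^{n\times n}$ collect the $(1,1)$ entries of its blocks. The entries of $X_A-Z$ are rational functions of the $4m$ entries of $Y$, with coefficients in $F=\mathbb Q(X_B,X_D)$.

Select $N$ positions: the diagonal, and one from each transposed pair. Since $N>4m$, the selected functions satisfy a nonzero polynomial equation over $F$. By genericity, this polynomial does not vanish at the entries of $X_A$, nor near them. There are finitely many selections. Hence there is $\delta>0$, independent of $Y$, such that every selection contains an entry of $Z$ of modulus above $2\delta$.

Select the smaller entry of each pair. Either some $|Z_{ii}|>\delta$, or some $2\times2$ principal minor has modulus above $3\delta^2$. In both cases, a principal submatrix of order at most two has an eigenvalue $z$ with $|z|>\delta$. Thus $\alpha\le1/\|Y_{\rm GridC}^{-1}\|<\bar g:=1/\delta$.

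At the corresponding nodes, connect $g(s)\operatorname{diag}(1,0)$. Here $g$ is a real multiple of a stable all-pass function of order at most one, chosen so that $g(j\omega)=-1/z$. Then $\det(I+Y_{\rm GridC}^{-1}Y_{\rm GFL})=0$ at $j\omega$. ∎

Part 2 produces an actual undamped mode. The need for quadratically many devices therefore does not come from measuring strength by $\alpha$. It applies to any certificate that must cover all stable GFL admittances up to an arbitrarily large gain.

### B. Construction at the Threshold

We first show that $N$ complex scalar admittances can multiply the whole equivalent network by an arbitrarily large factor, along a path on which the strength never falls below its initial value.

**Lemma IV.2** (Scaling Path). *Let $Q$ be generic, $m\ge N$, and $c_0$ a positive integer. Put $G=Q_A-Q_B(Q_D+c_0I)^{-1}Q_C$. There is a continuous $c:[0,1]\to\mathbb C^m$ with $c(0)=c_0\mathbf 1$ such that, for $t<1$, the matrix $Q_D+\operatorname{diag}c(t)$ is invertible and*
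$$Q_A-Q_B\big(Q_D+\operatorname{diag}c(t)\big)^{-1}Q_C=\gamma(t)G,\qquad\Re\gamma(t)\ge1.\tag{13}$$
*Moreover, $\gamma(t)$ is real near $t=1$ and tends to $+\infty$.*

*Proof.* Let $X=(Q+\operatorname{diag}\{0,c_0I_m\})^{-1}$. It is generic, and $X_A=G^{-1}$. Write $c=c_0\mathbf 1+x$, where only the first $N$ coordinates of $x$ may be nonzero. The upper left block of $(Q+\operatorname{diag}\{0,\operatorname{diag}c\})^{-1}$ is $X_A-\Psi(x)$, where
$$\Psi(x)=X_B\operatorname{diag}(x)\big(I+X_D\operatorname{diag}(x)\big)^{-1}X_C .$$

The map $\Psi$ takes $\mathbb C^N$ to the $N$-dimensional space of symmetric matrices. Its derivative at zero is $x\mapsto\sum_ix_ib_ib_i^\top$, where the $b_i$ are the columns of $X_B$. The determinant of this derivative is an integer polynomial in $X_B$. It is nonzero when the $b_i$ are the unit vectors and their pairwise sums, so it is nonzero for generic $X$.

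It follows that the entries of $\Psi$ are algebraically independent over $F=\mathbb Q(X_B,X_D)$, and $F(x)$ is algebraic over $F(\Psi)$. The functions
$$x_1,\dots,x_N,\qquad1/\det(I+X_D\operatorname{diag}x),\qquad1/\det\Psi'(x)\tag{14}$$
thus satisfy monic equations whose coefficients are rational in $\Psi$. Let $\Delta(\Psi)$ be a common denominator, where $\Delta$ is a nonzero polynomial over $F$. By genericity, $\Delta(X_A)\ne0$, so $\zeta\mapsto\Delta(\zeta X_A)$ has finitely many zeros.

Choose a path $\zeta(t)$ from $0$ to $1$ in the disk $|\zeta-\tfrac12|\le\tfrac12$. Let it avoid these zeros for $t>0$, be real near $t=1$, and reach $1$ only at $t=1$. The inverse function theorem solves $\Psi(x(t))=\zeta(t)X_A$ near $t=0$, with $x(0)=0$.

On every interval $[t_0,1]$ with $t_0>0$, the monic equations bound the functions (14). The solution therefore stays in a compact set on which $\Psi$ is defined and locally invertible, and it continues to $t=1$.

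For $t<1$, the block $X_A-\Psi=(1-\zeta)X_A$ is invertible. By the complementary minor identity, so is $Q_D+\operatorname{diag}c$. This gives (13) with $\gamma=1/(1-\zeta)$, whose real part is at least one on the disk. ∎

We next realize this path by stable dynamics, starting from any nominal design that (2) certifies. One such design is $Y_i^0=I_2$.

**Theorem IV.3** (Unlimited Strength by Stable Local Control). *Let $Q$ be generic and $m\ge N$. Let $Y_i^0\in\mathcal{RH}_\infty^{2\times2}$ satisfy $Q_D+\Gamma^0\succ0$ and $\alpha^0_{\rm LB}>0$ at all $\omega\in[0,\infty]$. There is a constant $\bar y$ with the following property. For all $a,\varepsilon>0$ and every compact $\Omega\subset(0,\infty)\setminus\{\omega_0\}$, there are $Y_i\in\mathcal{RH}_\infty^{2\times2}$ such that*

1) *$\|Y_i\|_\infty\le\bar y$, and $Y_i=Y_i^0$ at $s=0,\pm j\omega_0,\infty$;*

2) *$C^{-1}$ and $Y_{\rm GridC}^{-1}$ belong to $\mathcal{RH}_\infty$;*

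3) *$\alpha\ge\alpha_{\rm LB}^0-\varepsilon$ at every frequency;*

4) *$\alpha\ge a$ and $\beta\le\varepsilon$ on $\Omega$.*

*Proof.* Choose a positive integer $c_0\ge\max_{i,\omega}\nu_i^0(j\omega)$. Then $\lambda_{\min}(G)\ge\alpha^0_{\rm LB}$ at all frequencies. Stop the path of Lemma IV.2 at a point where $\gamma$ is real and $\gamma\lambda_{\min}(G)\ge a+\varepsilon$. Define
$$\hat Y_i(s,t)=(1-g(t))Y_i^0(s)+B_i(t),\qquad t\in[0,1],$$
as follows. For $t\le\frac12$, set $g=2t$ and $B_i=2tc_0I_2$. For $t\ge\frac12$, set $g=1$ and let $B_i=(\Re c_i)I_2+(\Im c_i)J$ run through the stopped path. The functions $g$ and $B_i$ are real, continuous, and zero at $t=0$.

For $t\le\frac12$, the passivity indices are at least $\nu_i^0$, so (2) gives $\alpha\ge\alpha^0_{\rm LB}$. The Hermitian part of $Q\otimes I_2+\operatorname{diag}\{0,\hat Y\}$ is positive definite on the imaginary axis and at infinity. By the minimum principle for harmonic functions, it is positive definite on the closed right half-plane $\overline{\mathbb C}_+$, which we take to include infinity. Hence $C$ and $Y_{\rm GridC}$ are invertible there.

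For $t\ge\frac12$, a unitary matrix that diagonalizes $J$ transforms each $B_i$ into $\operatorname{diag}(c_i,\bar c_i)$. Thus $C$ is invertible, and $Y_{\rm GridC}$ is unitarily similar to $\operatorname{diag}\{\gamma G,\bar\gamma G\}$. In particular, $\alpha\ge\lambda_{\min}(G)$. At $t=1$, we have $\alpha\ge a+\varepsilon$ and $\beta=0$.

The set $\overline{\mathbb C}_+\times[0,1]$ is compact. So there is $\eta\in(0,1)$ such that perturbing each $\hat Y_i(s,t)$ by less than $\eta$ preserves both invertibilities and changes $Y_{\rm GridC}$ by less than $\varepsilon$.

Approximate $g$ and $B_i$ uniformly by real polynomials that vanish at zero, and call the resulting family $\check Y_i(s,z)$. If the approximation is close enough, there is $r>0$ such that
$$\|\check Y_i(s,z)-\hat Y_i(s,t)\|<\eta\quad\text{for } s\in\overline{\mathbb C}_+,\ t\in[0,1],\ |z-t|<r.\tag{15}$$

It remains to substitute a stable filter for $z$. Let
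$$h(s)=\Big(1+s+\frac1s+\frac{s}{s^2+\omega_0^2}\Big)^{-1}.$$
The expression in parentheses has real part at least one in the right half-plane. Hence $h\in\mathcal{RH}_\infty$ maps $\overline{\mathbb C}_+$ into the disk $|w-\frac12|\le\frac12$. It vanishes exactly at $0,\pm j\omega_0,\infty$.

For $\theta\in(0,1)$, the principal power $h^\theta$ stays within $\theta\pi/2$ of $[0,1]$. As $\theta\to0$, it tends to $1$ uniformly on $j\Omega$. The binomial series of $w^\theta$ about $w=1$ has real coefficients and converges uniformly on $|w-1|\le1$. Fix a small $\theta$, take a long partial sum, subtract its value at $w=0$, and evaluate at $w=h(s)$.

This gives $f\in\mathcal{RH}_\infty$ that vanishes at $0,\pm j\omega_0,\infty$. Its distance from $[0,1]$ is less than $r$ on $\overline{\mathbb C}_+$, and $|f-1|<r$ on $j\Omega$.

Set $Y_i(s)=\check Y_i(s,f(s))$. Properties 2)–4) follow from (15), and the zeros of $f$ give the equalities in 1). The path $c$ is bounded on all of $[0,1]$, so we may take
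$$\bar y=1+\max_i\max\Big\{\|Y_i^0\|_\infty,\ \max_t|c_i(t)|\Big\},$$
which does not depend on $a$, $\varepsilon$, or $\Omega$. ∎

Since $\mu_i\le\bar y$, Theorems IV.1 and IV.3 match exactly. On a generic network, arbitrarily large strength is achievable with uniformly bounded imaginary-axis indices if and only if $m\ge N$.

The construction also has a consequence for synthesis. The $x$–$z$ graph separation condition of [7, Cor. IV.4] is equivalent to
$$\lambda_{\min}(\mathcal H(Y_{\rm GFL}(j\omega)))+\alpha^0_{\rm LB}(j\omega)>0.\tag{16}$$

**Corollary IV.4** (Stabilization From Three Frequencies). *Under the assumptions of Theorem IV.3, let $Y_{\rm GFL}\in\mathcal{RH}_\infty$ satisfy (16) at $\omega=0,\omega_0,\infty$. Then some GFM admittances with properties 1)–3) make the closed loop stable.*

*Proof.* Choose $\varepsilon>0$ so that the left side of (16) exceeds $2\varepsilon$ at the three frequencies. The set $\Omega$ where it is at most $2\varepsilon$ is compact and excludes them. Apply Theorem IV.3 with $a>\|Y_{\rm GFL}\|_\infty$. The stable matrix $Y_{\rm GridC}+Y_{\rm GFL}$ then has positive definite Hermitian part at every frequency. By the minimum principle, it is invertible on $\overline{\mathbb C}_+$. ∎

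**Remark IV.5.** The quadratic count is caused by locality. At a given frequency, a centralized controller could apply $Y=-(Q_D+\varepsilon I)\otimes I_2$, giving
$$Y_{\rm GridC}=(Q_A+\varepsilon^{-1}Q_BQ_C)\otimes I_2 .$$
This has unbounded strength whenever $Q_B$ has rank $n$, so $m=n$ suffices. If $Q_D$ is diagonal, the same choice is local. Genericity therefore cannot be dropped from Theorem IV.1, and particular sparse topologies can have other thresholds.

## V. Illustrative Example

Consider five buses with unit capacities and unit line susceptances. Buses 3, 4, and 5 form a triangle. Two GFL converters at Buses 1 and 2 are tied to Buses 3 and 4, respectively, and Bus 5 is tied to the infinite bus. Here $n=2$, $N=3$, $Q_A=I_2$, and $\alpha_{\rm VS}=1$. This network is not generic, so we verify the threshold directly.

### A. Two GFM Devices

Place GFM devices at Buses 3 and 4. Eliminating Bus 5 gives $Q_D=4I_2-\frac43\mathbf 1\mathbf 1^\top$ and $Y_{\rm GridC}=I_4-C^{-1}$. With the devices disconnected, $\alpha=1/4$.

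For $b>0$, the inequality $\alpha\ge1+b$ is equivalent to $-\mathcal H(C)\succeq bC^*C$, and hence to
$$\Big\|C+\frac1{2b}I_4\Big\|\le\frac1{2b}.$$
The off-diagonal block of $C$ is $-\frac43I_2$ for every local design, so $b\le3/8$. The choice $Y_i=-(4+\varepsilon)I_2$ gives $\alpha=1+3/(8+3\varepsilon)$. The supremum over all $2\times2$ admittances is therefore exactly $11/8$.

### B. Three GFM Devices

Add a GFM device at Bus 5, so that $Q_D=4I_3-\mathbf 1\mathbf 1^\top$ and $Q_B=-[\,I_2\ \ 0\,]$. The same choice of $Y_i$, which has $\mu_i=0$, now gives
$$\alpha=1+\frac{1+\varepsilon}{\varepsilon(3+\varepsilon)}.$$

| $\varepsilon$ | $1$ | $0.1$ | $0.01$ | $\to0$ |
|---|---|---|---|---|
| $\alpha$ with two GFM devices | 1.27 | 1.36 | 1.37 | $11/8$ |
| $\alpha$ with three GFM devices | 1.50 | 4.55 | 34.55 | $\infty$ |

In both cases, stable devices can approach these values on any admissible $\Omega$. Move a common scalar $c$ from $c_0$ to a large $c_1>0$, along a semicircle to $-c_1$, and then along the real axis to $-4-\varepsilon$. The strength increases on the first leg, is at least $1-1/(c_1-4)$ on the semicircle, and exceeds $1$ on the last leg. For large $c_1$, it never falls below its initial value. This path can therefore replace Lemma IV.2 in the proof of Theorem IV.3.

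## VI. Conclusions

This paper examined how far the equivalent grid strength of [7] can be raised. Under the hypothesis of the passivity-index bound, ideal voltage sources are the limit. Without that hypothesis, on generic lossless networks and with bounded imaginary-axis indices, local control can make the strength arbitrarily large exactly when there are at least $n(n+1)/2$ GFM devices. For eleven GFL converters, a generic network thus needs 66 devices.

The construction establishes existence and gives no bound on the controller order. By (3), any design that exceeds the voltage-source ceiling also brings the GFM subsystem closer to singularity as the strength grows. Two questions remain open: the exact threshold when the imaginary-axis indices may diverge, which lies between $n(n+1)/8$ and $n(n+1)/2$, and the thresholds for lossy or prescribed sparse networks.
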